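# A Logarithmic Lower Bound for Preset Timers in IBFT and HotStuff

Claude

*Autonomous unpublished manuscript*

## Abstract

A BFT consensus protocol uses a timer to get past a crashed leader. Chan, Tay and Yen showed how to set this timer for IBFT and HotStuff once the mean time $d$ to process a message has been measured. Can a better backoff rule make that measurement unnecessary? And is exponential backoff the best rule?

We study these questions when validators start together and serve every message, stale or not, in FIFO order. Fix $n$ validators, at least one of them crashed, and suppose $d$ is only known to lie in $[1,\Lambda]$. On a clique, every preset timer schedule shared by the validators has expected consensus time at least $(\kappa/\gamma-o(1))\,d\ln\Lambda$ for some $d$, as $\Lambda\to\infty$. We give the constants explicitly for deterministic and randomized schedules, and $\kappa$ is $n$ times larger for IBFT than for HotStuff.

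The bound is attained if each round has one timer, or if processing times are constant. In these cases a decreasing backoff factor is asymptotically optimal, and exponential backoff is not, whatever its initial value and base. For IBFT, a logarithmic lower bound also holds on networks of FIFO switches with unknown rate.

## 1 Introduction

A leader-based protocol cannot tell a crashed leader from a slow one, so it waits for a while and then changes leader. Chan, Tay and Yen [1] model the resulting consensus time for IBFT [2] and HotStuff [3], treating validators and switches as queues. They recommend an initial timer value $\tau_0$ three standard deviations above the mean time needed, with doubling at each expiry. If a fraction $r$ of the validators has crashed, both protocols then lose $\frac{r}{1-2r}\tau_0$ waiting for crashed leaders.

This recommendation needs the processing rates, which change with hardware and cross traffic. How far can it be improved towards a rule that works without them?

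The usual intuition is that doubling finds an unknown time scale at the cost of a constant factor. However, each expiry sends messages, and the next proposal must queue behind them.

For example, take IBFT with 14 working validators out of 16, so a round without timeouts has 29 messages. Let $\tau_0=32$, which suffices when each message takes 1 time unit. If each takes 1000 units instead, round $j$ ends at time $32(2^j-1)$, while its proposal has $14(j-1)$ messages ahead of it. The first 12 rounds are lost, and each validator serves at least 168 round change messages before it accepts a proposal.

Faster backoff would shorten this queue, but lengthen the wait for a crashed leader. What is the best compromise? Let $L$ be the number of consecutive crashed leaders from a given round onwards. For deterministic schedules, the answer is governed by

$$\gamma=\int_0^\infty\frac{d\theta}{E\,e^{\theta L}}.$$

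We make three contributions. All concern preset schedules, a fixed number of validators with at least one crash, and $\Lambda\to\infty$.

1. A lower bound of $(\kappa/\gamma-o(1))\ln\Lambda$ on the worst-case expected consensus time, measured in message processing times. It covers both protocols on a clique (Theorem 1) and IBFT on FIFO switches (Theorem 4). With a modified $\gamma$, it covers randomized schedules.
2. Schedules that attain the clique bound if each round has one timer, or if processing times are constant (Theorem 2).
3. A strictly larger lower bound for deterministic exponential backoff (Theorem 3).

Sec. 2 reviews related work and Sec. 3 defines the model. Sec. 4 treats the clique, Sec. 5 treats other topologies, and Sec. 6 concludes.

## 2 Related Work

Growing timeouts are the standard response to an unknown delay bound [4]. Bravo, Chockler and Gotsman [5] bound consensus latency for any monotone, unbounded timeout function. They charge one message delay per failed view, so a logarithmic term already arises there when timers double. Their latency results are upper bounds, and processing takes zero time in their model.

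We take the queueing model and the crash faults from [1]. That paper fixes the backoff factor at 2, and reports that its approximation departs from simulation when $\tau_0$ is too small. Timers that are much too small are the subject here.

It is well known that retries can feed congestion [6]. Müller and Reiffers-Masson [7] analyze this feedback for quorum collection, and find a critical initial timeout for periodic and exponential retries. Theirs is an equilibrium model that does not track queued work.

Choosing timer values resembles online bidding, where geometric sequences give the optimal ratios: 4 without randomization and $e$ with it [8]. We borrow two ideas from this literature, namely averaging over the logarithm of the unknown and shifting a schedule at random [8, 9]. Angelopoulos [10] lets attempts fail with a fixed probability, and the ratio stays bounded. Luby, Sinclair and Zuckerman [11] prove a logarithmic loss for restarts with a completely unknown running time distribution. In these problems, an abandoned attempt leaves no work behind. Our logarithm comes from that work, and persists when everything but one scale parameter is known. We know of no earlier lower bound over all timer schedules in this setting.

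Our bounds do not cover timers that wait for a quorum before starting, as in PBFT [12], or that are calibrated from observed delays, as in Cassandra [13].

## 3 Preliminaries

### 3.1 BFT Protocols

There are $n=3f+1$ validators, and a quorum is $2f+1$. Of these, $n_f$ are crashed throughout, where $1\le n_f\le f$. Let $n_w=n-n_f$ and $r=n_f/n$.

The working validators enter round 1 at time 0 with empty queues. On entering round $j$, a validator sets its timer to $\tau_j$. On expiry, it enters round $j+1$. It responds only to messages of its current round, though it may decide on messages of an earlier one.

**IBFT.** On entering round $j\ge2$, a validator broadcasts ROUND-CHANGE. The leader broadcasts PRE-PREPARE after a quorum of these, or at once in round 1. A validator answers PRE-PREPARE by broadcasting PREPARE, and a PREPARE quorum by broadcasting COMMIT. It decides on a COMMIT quorum.

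In [1, 2], accepting PRE-PREPARE also restarts the timer at $\tau_j$. We call this *two-timer* IBFT, and the variant without the restart *one-timer* IBFT. IBFT also has a rule for jumping to a higher round. That rule never fires while all validators are in the same round, which is the only situation our proofs use.

**HotStuff.** On entering a round, a validator sends NEW-VIEW to its leader. After a quorum of these, the leader runs three phases, each with one broadcast and a quorum of votes. It then broadcasts DECIDE. As in [1], each round has one timer.

### 3.2 Leaders and Timers

Leaders are either *random* (independent and uniform) or *round-robin* (a cyclic order with a uniform first leader). Let $L_j$ be the number of consecutive crashed leaders starting from round $j$. Its law does not depend on $j$. Write $L$ for a variable with this law, and $p_h=\Pr(L=h)$. Since $L_j=h+1$ implies $L_{j+1}=h$, and $r>0$,

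$$p_0\ge p_1\ge p_2\ge\cdots\qquad\text{and}\qquad p_1>0.\tag{1}$$

A *schedule* is a sequence of positive timer values $\tau_1,\tau_2,\dots$, common to all validators, such that $t_j=\tau_1+\dots+\tau_j\to\infty$. Put $t_0=0$. The values need not increase. A *randomized* schedule is drawn with shared randomness, independently of the leaders and service times.

### 3.3 Performance

On the clique, messages arrive instantly, with simultaneous arrivals queued in a fixed order. Each validator is a FIFO server for all messages sent to it, including its own and stale ones. Sending and timer expiry take no time. A service that ends exactly at an expiry is handled first.

The $i$th service at $v$ takes time $d\,\xi_{v,i}$, where the $\xi_{v,i}$ are i.i.d. and positive, with mean 1 and finite variance. Thus $d$ is $1/r_v$ in [1]. Let $S_v(m)=\xi_{v,1}+\dots+\xi_{v,m}$.

Let $T$ be the time of the first decision. The *cost* of a schedule is

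$$C=\sup_{1\le d\le\Lambda}\frac{ET}{d}.$$

The schedule may depend on $\Lambda$ and on every parameter except $d$. In all limits, $\Lambda\to\infty$ while the validators, crash set and law of $\xi$ are fixed.

Two constants will determine the cost. The first is the average number of messages that one expiry of the timers adds to a validator's queue:

$$\kappa=n_w\ \text{ for IBFT},\qquad \kappa=n_w/n\ \text{ for HotStuff}.$$

For the second, let $U$ be uniform on $[0,1]$ and independent of $L$, and define

$$\Phi^{\rm det}(\theta)=Ee^{\theta L},\qquad \Phi^{\rm rand}(\theta)=Ee^{\theta(L-U)^+}=p_0+\sum_{h\ge1}p_h\frac{e^{h\theta}-e^{(h-1)\theta}}{\theta}.$$

We write $\Phi$ for $\Phi^{\rm det}$ when schedules are deterministic, and for $\Phi^{\rm rand}$ when they may be randomized. On the part of $[0,\infty)$ where it is finite, $\Phi$ increases continuously from 1 to $\infty$. Let $\vartheta(y)$ solve $\Phi(\vartheta)=1/y$ for $0<y\le1$, and let $\vartheta(y)=0$ for $y>1$. Define

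$$\gamma=\int_0^\infty\frac{d\theta}{\Phi(\theta)}=\int_0^1\vartheta(y)\,dy.\tag{2}$$

Both integrals give the area under $1/\Phi$, which is finite because $p_1>0$.

## 4 Clique Topology

### 4.1 Arbitrary Schedules

**Theorem 1.** *In the model of Sec. 3, for HotStuff and both versions of IBFT, every schedule has*

$$C\ge\Big(\frac{\kappa}{\gamma}-o(1)\Big)\ln\Lambda,$$

*where the $o(1)$ term does not depend on the schedule.*

The proof has three steps. Lemma 1 reduces the protocol to an inequality about the $t_j$. Lemma 2 shows that a range of speeds covered by few rounds suffers a long wait for crashed leaders. We then add up the rounds needed over all ranges. Fix $\varepsilon\in(0,\frac12)$ throughout.

**Lemma 1.** *There is a positive nondecreasing sequence $w_j$, equal to $(1-\varepsilon)\kappa j$ for all large $j$, such that for every schedule and every $d$,*

$$ET\ge(1-\varepsilon)\,E\max\{w_Jd,\ t_{J+L-1}\},\qquad\text{where } J=\min\{j:t_j\ge w_jd\}.\tag{3}$$

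*Here $L$ is independent of the schedule, and the maximum is infinite if $J=\infty$.*

*Proof.* Say that an IBFT round *opens* when a validator accepts its PRE-PREPARE. A HotStuff round opens when its leader, still in that round, finishes serving one of its NEW-VIEW messages. No decision is possible before some round opens. Let $j^*$ be the first round to do so. Until then no timer restarts, so everyone leaves each round $j$ at time $t_j$.

If $j^*=j$, the message that opens the round is at position $m_j$ or later in its receiver's service order, where

$$m_j=1+n_w(j-1)\ \text{ for IBFT},\qquad m_j=1+n_w\min_v\#\{i<j: v\text{ leads round }i\}\ \text{ for HotStuff}.$$

This counts the ROUND-CHANGE or NEW-VIEW messages sent before it. The minimum is over all $n$ validators.

Let $W_j$ be the least $S_v(m_j)$ among working validators. Then the leader of round $j^*$ is working, and

$$t_{j^*}\ge W_{j^*}d,\qquad T\ge\max\{W_{j^*}d,\ t_{j^*-1}\}.\tag{4}$$

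The sequence $W_j$ is positive and nondecreasing, and $W_j/j\to\kappa$ almost surely by the strong law. Take $w_j$ to be a small constant below a large index, and $(1-\varepsilon)\kappa j$ from there on. We can thus ensure $\Pr(W_j\ge w_j\text{ for all }j)\ge1-\varepsilon$.

Condition on the schedule, which fixes $J$, and consider the event that $W_j\ge w_j$ for all $j\le J$. If $J=\infty$, no round opens on this event. Otherwise (4) gives $j^*\ge J$, hence $j^*\ge J+L_J$ and $T\ge\max\{w_Jd,t_{J+L_J-1}\}$.

The event is independent of $L_J$. For random leaders it involves only service times and leaders before round $J$, and for round-robin the $m_j$ are deterministic. This proves (3). ∎

We now pass to a logarithmic scale. Let $X=\ln\Lambda$, $x=\ln d$ and $z_j=\max_{i\le j}\ln(t_i/w_i)$. The $z_j$ are nondecreasing, and $J=J(x)=\min\{j:z_j\ge x\}$. We may assume $J(X)<\infty$ almost surely, since otherwise $C=\infty$.

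For $j\ge J$, the maximum defining $z_j$ is attained at some $i\ge J$, so $t_j\ge w_Je^{z_j}$. Hence (3) gives, for $0\le x\le X$,

$$E\big[w_{J(x)}\psi(x)\big]\le\frac{C}{1-\varepsilon},\qquad\text{where }\ \psi(x)=p_0+\sum_{h\ge1}p_h\,e^{z_{J(x)+h-1}-x}\ \ge1.\tag{5}$$

The first factor measures the queue, and the second the wait for crashed leaders.

Fix an integer $H\ge1$. Define $\Phi_H$, $\vartheta_H$ and $\gamma_H$ by replacing $L$ with $L\mathbf 1\{L\le H\}$. Then $\gamma_H\to\gamma$ as $H\to\infty$, by dominated convergence.

**Lemma 2.** *Let a window $[x',x'+\lambda)\subseteq[0,X]$ contain $\Delta$ of the points $z_j$, counted with multiplicity. Suppose they cut it into gaps of length at most $g^*\le\lambda/H$. Then, over the window,*

$$\operatorname{mean}\psi\ge\Phi_H^{\rm rand}\Big(\frac{\lambda}{\Delta+H}\Big)\qquad\text{and}\qquad\sup\psi\ge\Phi_H^{\rm det}\Big(\frac{\lambda-Hg^*}{\Delta+1}\Big).$$

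*Proof.* Let the gap lengths be $g_0,\dots,g_\Delta$, and put $g_i=0$ for all other integers $i$. Let $\sigma_{i,h}=g_i+\dots+g_{i+h-1}$, with $\sigma_{i,0}=0$. In $\psi$, bound each exponential with $h>H$ below by 1.

For the mean, let $A_h=\sum_{i\in\mathbb Z}(e^{\sigma_{i,h}}-1)$. If $h\le H$, only the $\Delta+H$ indices $1-H\le i\le\Delta$ contribute, and their $\sigma_{i,h}$ sum to $h\lambda$. By convexity,

$$A_h\ge\frac{\lambda}{\theta}(e^{h\theta}-1),\qquad\text{where }\theta=\frac{\lambda}{\Delta+H}.\tag{6}$$

If $x$ is inside gap $i$, at distance $y$ from its right end, then $z_{J(x)+h-1}-x\ge y+\sigma_{i+1,h-1}$. The $h$th exponential in $\psi$ therefore integrates to at least $e^{\sigma_{i,h}}-e^{\sigma_{i+1,h-1}}$ over this gap. Over the window, it integrates to at least $A_h-A_{h-1}$. Now

$$\sum_{h=1}^Hp_h(A_h-A_{h-1})=p_HA_H+\sum_{h=1}^{H-1}(p_h-p_{h+1})A_h.$$

The coefficients on the right are nonnegative by (1), so we may substitute (6). The sum is then at least $\lambda\sum_{h=1}^Hp_h(e^{h\theta}-e^{(h-1)\theta})/\theta$, which gives the first claim.

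For the supremum, let $x$ decrease to the left end of gap $i$, where $0\le i\le\Delta$. Then $J(x)\ge J(x')+i$, so

$$\sup\psi\ge p_0+\Pr(L>H)+\sum_{h=1}^Hp_he^{\sigma_{i,h}}.$$

Average over $i$, and use convexity with $\sum_{i=0}^\Delta\sigma_{i,h}\ge h(\lambda-Hg^*)$. ∎

*Proof of Theorem 1.* We may assume $C\le\kappa X/\gamma$. Let $X$ be large.

*Gaps are short.* By (5), $E\int_0^X\psi=O(X^2)$. So the event $\int_0^X\psi\le X^3$ has probability at least $1-\varepsilon$, and it is certain for a deterministic schedule. Condition on this event from now on. The bound in (5) becomes $C/(1-\varepsilon)^2$.

An interval of length $g$ in $[0,X]$ that contains no $z_j$ contributes at least $p_1(e^g-1)$ to the integral. Hence every gap has length at most $g^*=\ln(1+X^3/p_1)$.

*Each window needs enough rounds.* Split $[0,X)$ into $K=\lceil\sqrt X\rceil$ windows of length $\lambda=X/K$. Let $J_k=J(k\lambda)$, so window $k$ contains $\Delta_k=J_{k+1}-J_k$ points. Then $\Delta_k\ge\lambda/g^*-1$, which tends to infinity.

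It follows that both arguments of $\Phi_H$ in Lemma 2 are at least $(1-\varepsilon)\lambda/\Delta_k$. Also $J_1>\Delta_0$, so $w_j=(1-\varepsilon)\kappa j$ for all $j\ge J_1$. Put $R=C/((1-\varepsilon)^3\kappa)$.

For a randomized schedule, average (5) over window $k$. For a deterministic one, take the supremum. In both cases,

$$E\Big[J_k\,\Phi_H\Big(\frac{(1-\varepsilon)\lambda}{\Delta_k}\Big)\Big]\le R\qquad(1\le k<K).\tag{7}$$

Moreover, (5) at $x=X$ gives $EJ_K\le R$.

*Geometric means remove the randomness.* Let $\bar J_k=\exp E\ln J_k$ and $\bar\Delta_k=\exp E\ln\Delta_k$. By Jensen's inequality,

$$\frac{\bar J_k+\bar\Delta_k}{\bar J_{k+1}}\le E\frac{J_k}{J_{k+1}}+E\frac{\Delta_k}{J_{k+1}}=1.$$

Since $\ln\Phi_H$ is convex and increasing, $u\mapsto\ln\Phi_H(e^u)$ is convex. Take logarithms in (7) and apply Jensen's inequality twice to get $\bar J_k\Phi_H((1-\varepsilon)\lambda/\bar\Delta_k)\le R$. Therefore

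$$(1-\varepsilon)\lambda\le(\bar J_{k+1}-\bar J_k)\,\vartheta_H(\bar J_k/R).\tag{8}$$

*Summing over windows.* The $\bar J_k$ increase within $[1,R]$, and $R=O(X)$. So only $O(\ln X)$ windows have $\bar J_{k+1}>(1+\varepsilon)\bar J_k$. For any other window, since $\vartheta_H$ is nonincreasing, the right side of (8) is at most

$$\int_{\bar J_k}^{\bar J_{k+1}}\vartheta_H\Big(\frac{y}{(1+\varepsilon)R}\Big)\,dy.$$

Summing and using (2) gives

$$(1-\varepsilon)\big(X-O(\sqrt X\ln X)\big)\le(1+\varepsilon)R\gamma_H.$$

No estimate above depends on the schedule. Let $X\to\infty$, then $\varepsilon\to0$ and $H\to\infty$. ∎

### 4.2 Decreasing Backoff

The lower bound suggests how to meet it. Suppose the deadlines $t_j$ grow by a factor $e^\theta$ per round near round $j$. A system that needs about $j$ rounds then costs about $\kappa j\,\Phi(\theta)$. Early rounds have short queues and can afford a large $\theta$, while later rounds cannot. So we keep $j\Phi(\theta)$ constant.

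Let $[y]$ be the point of $[\varepsilon,1-\varepsilon]$ nearest to $y$. Define

$$R=\frac{\ln\Lambda}{\int_0^1\vartheta([y])\,dy},\qquad \theta(s)=\vartheta([s/R]),\qquad Y(s)=\int_0^s\theta(u)\,du,\qquad t_j=e^{Y(j+U)}\ \ (j\ge1).\tag{9}$$

Here $U=0$ for the deterministic schedule, and $U$ is uniform on $[0,1]$ for the randomized one. Note that $Y(R)=\ln\Lambda$ and that $\theta(s)$ is nonincreasing.

**Theorem 2.** *In the model of Sec. 3, consider HotStuff, one-timer IBFT, or two-timer IBFT with constant service times. With $\varepsilon\to0$ slowly enough, schedule (9) has $C=(\kappa/\gamma+o(1))\ln\Lambda$.*

*Proof.* By Theorem 1, only the upper bound is needed. Fix $\varepsilon$. Constants below may depend on $\varepsilon$, but not on $d$ or $\Lambda$.

Let $a=\vartheta(1-\varepsilon)$, $b=\vartheta(\varepsilon)$ and $\eta=1-e^{-a}$. Given $d$, let $s\in[0,R]$ solve $Y(s)=\ln d$. From now on, measure time in units of $d$, so that $t_j=e^{Y(j+U)-Y(s)}$. Then

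$$t_1\le e^{2b},\qquad e^a\le t_{j+1}/t_j\le e^b,\qquad\tau_j\ge\eta t_j\qquad(j\ge1).$$

*Validators stay in step.* We claim that, until time $T$, all working validators change round together. Round $j$ starts no earlier than $t_{j-1}$, and does not time out for at least $\tau_j$. By time $t_j+c_0$, either it has ended or someone has decided, where $c_0=2n_w(1+1/\eta)$.

With one timer, this is immediate. With two timers and constant service times, all working validators have identical queues. They accept a PRE-PREPARE simultaneously, with nothing queued behind it, and decide within time $2n_w$ unless $\tau_j\le2n_w$. A restart prolongs round $j$ by at most $\tau_j$. Rounds with $\tau_j\le2n_w$ have $t_j\le2n_w/\eta$, so their $\tau_j$ sum to at most $2n_w/\eta$. The claim follows.

*The early backlog.* Call the first $j_0=(\lfloor s\rfloor-1)^+$ rounds *early*. They have $t_j\le1$, so they are over by time $c_1=1+c_0$ unless someone has decided.

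They send each validator at most $M_0$ ROUND-CHANGE or NEW-VIEW messages. For IBFT, $M_0=n_wj_0$. For HotStuff, $M_0$ is $n_w$ times the largest number of early rounds led by any one of the $n$ validators.

Apart from the first PRE-PREPARE, every other early message is triggered by a service completion before or at $c_1$. Each completion sends at most one message to a given validator. So no validator receives more than

$$M=M_0+1+\sum_v\max\{m:S_v(m)\le c_1\}$$

early messages. Renewal counts have finite means, and the leader counts are either binomial or within 1 of $j_0/n$. Hence

$$EM\le\kappa s+O(1+\sqrt s).\tag{10}$$

Put $\varepsilon_1=\frac12\min\{\eta,\ \frac{\varepsilon}{1+\varepsilon},\ \varepsilon e^{-b}\}$ and $\delta=\varepsilon_1/(6n)$, and let

$$D=\max_v\ \sup_{m\ge0}\big(|S_v(m)-m|-\delta m\big).$$

A random walk whose steps have mean $-\delta$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\delta)$ [14]. Thus $ED<\infty$. Unless a decision comes first, all early messages are served by time $c_1+(1+\delta)M+D$.

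*A late enough round succeeds.* Let $B=(1+\varepsilon)M+c_2(1+D)$, for a large constant $c_2>e^{2b}$. We claim that, if round $j$ has a working leader and $t_j\ge B$, then

$$T\le(1+\varepsilon)\max\{B,t_{j-1}\}.\tag{11}$$

Such a round has $j\ge2$ and $0<j-j_0\le2+(\ln t_j)/a$. A round sends at most $5n$ messages to each validator. So rounds $j_0+1,\dots,j$ send it at most $q=5n(2+(\ln t_j)/a)$ messages. By the definition of $D$, these need at most $q+2\delta(M+q)+2D$ service time.

Suppose round $j$ starts, at time $t'$, before any decision. While it lasts without a decision, some validator is busy. Indeed, if all queues were empty, each phase in turn would have collected its $n_w\ge2f+1$ messages. Adding up the remaining work at all validators, we get a decision by time $\max\{t',M\}+\rho$, provided the round lasts that long. Here

$$\rho=c_1+\delta M+D+n\big(q+2\delta(M+q)+2D\big)\le3n\delta M+O(1+D+\ln t_j).$$

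For large enough $c_2$, the condition $t_j\ge B$ gives $\rho+c_0\le\varepsilon_1t_j$. Then $\rho<\tau_j$ and $M+\rho<t_j$, so the round does last that long. Hence

$$T\le\max\{t_{j-1},M\}+\varepsilon_1t_j.$$

This also holds if a decision precedes round $j$, since then $T\le t_{j-1}+c_0$. Finally, $\varepsilon_1t_j\le\varepsilon t_{j-1}$, which proves (11).

*Waiting for a working leader.* Let $I$ be the first round with $t_I\ge B$, and apply (11) to round $I+L_I$. The variable $B$ is independent of $U$. For random leaders it involves only the early leaders, and for round-robin it does not depend on the leaders. So, given $B$ and $U$, the variable $L_I$ has the law of $L$.

Let $s'$ solve $Y(s')-Y(s)=\ln B$, so $s'>s+2$. Then $I+U-1=s'-V$ for some $V\in(0,1]$, and $V$ is uniform given $B$ when $U$ is uniform. Since $Y$ has slope at most $\theta(s)$ beyond $s$,

$$\max\{B,t_{I+L_I-1}\}\le B\,e^{\theta(s)(L_I-V)^+}.$$

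Thus $ET\le(1+\varepsilon)\Phi(\theta(s))\,EB$ for both schedules.

By (9), $\Phi(\theta(s))=1/[s/R]$. So $\Phi(\theta(s))\le1/\varepsilon$ and $s\,\Phi(\theta(s))\le R/(1-\varepsilon)$. With (10), this gives

$$C\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\kappa R+O(\sqrt R).$$

As $\varepsilon\to0$, the ratio $R/\ln\Lambda$ tends to $1/\gamma$. ∎

The upper bound holds with $\Phi$ computed from any stochastically larger law for $L$. So a schedule can be designed for the worst crash set, without knowing which validators have crashed.

### 4.3 Exponential Backoff

**Theorem 3.** *In the setting of Theorem 1, let $\tau_j=\tau_0\beta^{j-1}$, where $\tau_0>0$ and $\beta>1$ are any deterministic functions of $\Lambda$. With $\Phi=\Phi^{\rm det}$,*

$$\liminf\frac{C}{\ln\Lambda}\ \ge\ \liminf\frac{\kappa\,E\beta^L}{\ln\beta}\ \ge\ \frac{\kappa}{\max_{\theta>0}\theta/\Phi(\theta)}\ >\ \frac{\kappa}{\gamma}.$$

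*Proof.* We use the notation of Sec. 4.1. Passing to a subsequence, we may assume $C=O(X)$.

Applying (3) at $d=1$ gives $\tau_0=O(X)$. Applying it at $d=\Lambda$ shows that $j=J(X)$ is $O(X)$. Since $w_1\Lambda\le t_j\le j\tau_0\beta^{j-1}$,

$$(j-1)\ln\beta\ge X-O(\ln X).$$

As before, gaps have length $O(\ln X)$, so the $z_i$ take at least $\Omega(X/\ln X)$ distinct values in $[0,X)$. The maximum defining $z_{j-1}$ is therefore attained at a large index, beyond which $w_i=(1-\varepsilon)\kappa i$. Since $t_i/i$ is nondecreasing, $z_{j-1}=\ln(t_{j-1}/w_{j-1})$, and this lies in $[0,X)$.

Let $d$ decrease to $t_{j-1}/w_{j-1}$, so that $J=j$ in (3). As $t_{j-1+L}\ge\beta^Lt_{j-1}$, we get

$$C\ge(1-\varepsilon)^2\kappa(j-1)\,E\beta^L.$$

This proves the first inequality. The second follows by putting $\theta=\ln\beta$. For the third, $\theta/\Phi(\theta)$ is the area of a rectangle under the decreasing curve $1/\Phi$, whereas $\gamma$ is the whole area under that curve. ∎

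### 4.4 Analysis and Comparison

The comparisons in this subsection assume the conditions of Theorem 2.

*Random leaders.* Here $\Phi^{\rm det}(\theta)=\frac{1-r}{1-re^\theta}$ for $re^\theta<1$. The term $\frac{r}{1-2r}\tau_0$ in [1] equals $(\Phi^{\rm det}(\ln2)-1)\tau_0$, so it reflects one point of this curve. For deterministic schedules, (2) gives

$$\gamma=\frac{\ln(1/r)}{1-r}-1\qquad\text{and}\qquad e^{\vartheta(y)}=\frac{1-(1-r)y}{r}.$$

Thus the ratio of successive deadlines in (9) falls linearly with the round number, from about $1/r$ to about 1.

*Round-robin leaders.* If the crashed validators are adjacent in the order, then $E2^L=(n_w+2^{n_f+1}-2)/n$. The coefficient of $\kappa\ln\Lambda$ for doubling is then at least $2^{n_f}/n$. The optimal coefficient is at most $n_f$, because $L\le n_f$ gives $\gamma\ge1/n_f$.

Table 1 evaluates these formulas for one system.

| Leaders | Doubling (lower bound) | Any exponential (lower bound) | Optimal deterministic | Optimal randomized |
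|---|---|---|---|---|
| Random | 2.16 | 2.11 | 1.18 | 1.04 |
| Round-robin, adjacent crashes | 3.79 | 3.52 | 1.61 | 1.39 |

*Table 1. Coefficient of $\kappa\ln\Lambda$ in the cost, to two decimals, for $n=16$ and $n_f=4$.*

*HotStuff vs IBFT.* In [1], the two protocols pay the same price for a timer that is too long. When speed is unknown, their optimal costs differ by a factor that tends to $n$. An IBFT expiry loads every queue, whereas HotStuff spreads its stale messages over the leaders.

A round without timeouts costs $\Theta(n)$ services in either protocol. Relative to that, the leading term is about $\ln\Lambda/(2\gamma)$ for IBFT, but only of order $\ln\Lambda/(n\gamma)$ for HotStuff.

## 5 Non-clique Topology

Cross traffic is modeled in [1] as a reduced switch rate, so we now let $d$ be the unknown mean service time at a switch. Validators attach to $\nu_e$ edge switches, each a FIFO server with i.i.d. service times $d\,\xi$ as in Sec. 3.3. A broadcast consists of $n$ messages. All of them, including the sender's own copy, first pass through the sender's edge switch. The rest of the network, the routing and the validator speeds are arbitrary.

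**Theorem 4.** *On such a network, with leaders and schedules as in Sec. 3, the bound of Theorem 1 holds for both versions of IBFT with*

$$\kappa=n\Big\lceil\frac{2f+1}{\nu_e}\Big\rceil\ge\frac23\,kn,\qquad\text{where }k=n/\nu_e.$$

*Proof.* Let $j$ be the first round to open. If $j=1$, its PRE-PREPARE has passed through an edge switch.

If $j\ge2$, its leader has received ROUND-CHANGE messages for round $j$ from $2f+1$ validators. At least $\lceil(2f+1)/\nu_e\rceil$ of them share an edge switch. Each of these put $n(j-2)$ ROUND-CHANGE messages into that switch before round $j$.

In either case, some edge switch completes $m_j=1+\kappa(j-2)^+$ services by the time the round opens. Define $W_j$ as the least $S_v(m_j)$ over edge switches $v$. Then (4) holds, $W_j/j\to\kappa$ almost surely, and the $W_j$ are independent of the leaders. The rest of Sec. 4.1 applies unchanged. ∎

For the Folded-Clos and the Dragonfly, [1] estimates the switch-limited consensus time without round changes to be of order $knd$. By Theorem 4, any preset schedule exceeds this by a factor $\Omega(\ln\Lambda)$ at some switch rate. No wiring between the edge switches avoids the loss.

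## 6 Conclusions

The timer rule of Chan, Tay and Yen relies on measured processing rates. In the model studied here, no preset schedule can replace that measurement at a constant-factor cost. One crashed validator limits how fast timers can grow, and the resulting round changes build a queue of logarithmic length. With one timer per round or constant service times, the best leading constant is set by the area under $1/\Phi$. Exponential backoff obtains at most a rectangle within that area.

The constants are asymptotic in $\Lambda$, and lower-order terms may dominate for a narrow range of speeds. We have not proved a matching upper bound for two-timer IBFT with random service times, where restarts can put validators out of step. Nor do we claim that the constant in Theorem 4 is sharp.

To escape the bound, an implementation must leave the model. Natural ways are to let timers respond to observed delays, or to discard stale messages without serving them.
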